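# Idle Controller States and the Price of Parallelotopes in Set-based Hands-off Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based hands-off control certifies a linear controller by two invariant parallelotopes in the closed-loop state space. We ask how much this shape costs, and what raising the controller's order can recover. At any fixed order the worst-case loss is unbounded. However, suppose that a closed loop of order $N$ is certified by arbitrary symmetric convex bodies. Then appending *idle* controller states, which are connected to neither sensors nor actuators, yields two parallelotopes that meet the constraints up to a factor $384N^3$, wherever the stable poles lie. The number of idle states and the certified contraction rate do depend on the poles. Conversely, for some weakly actuated plants with $n$ states, a factor $n/100$ is lost by every linear time-invariant controller of every order.

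**Index Terms:** conservatism, hands-off control, invariant sets, non-minimal realizations

## I. Introduction

Parallelotopes are a standard template in invariant set design, since one square matrix describes both their facets and their vertices [2], [3]. They are also conservative, and the usual remedy is to allow more facets [4]. The hands-off scheme of Sperilă, Olaru and Drobot [1] suggests another remedy. Its two parallelotopes lie in the joint state space of the plant and a dynamical controller, so they gain facets as the controller gains states. Moreover, by Corollary III.1 of [1], the realization that is certified need not be the one that is implemented.

In this paper, we ask what can be gained by certifying a larger realization. States that never influence the command turn out to reduce the loss from unbounded to polynomial in the order of the original loop. We also show that a worst-case loss linear in the plant's dimension survives every increase in order and every redesign of the linear controller.

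Earlier liftings of a matrix $F$ to a matrix $M$ that preserves a cube mostly impose one of two relations. The relation $ME=EF$ describes invariant sections of cubes [5] and is used in non-square interval observers [6]. The relation $PM=FP$ describes projections of cubes, through the zonotope test of [7], whose accuracy for a single inclusion is analysed in [8]. Idle states require both relations with the same $M$, together with $PE=I$. For linear dynamics, the lifted systems of [9] are the special case $M=EFP$.

If invariance is ignored, the loss is a projection constant, which is at most $\sqrt N$ by the Kadets–Snobar theorem [10]. Averaging extends this to groups of isometries (see [11, Section 6]). Our lower bound shows that it does not extend to contractions. We know of no earlier upper bound for that case which is polynomial in the dimension and uniform in the poles.

Section II states the problem. Section III gives the results and the construction, Section IV works out an example, and Section V concludes. The longer proofs are in the appendix.

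## II. Preliminaries

### A. Notation

We write $\oplus$ for the Minkowski sum and $1_n$ for the vector of ones. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. Let $\mathcal C_L:=[-1,1]^L$. A *body* is a compact convex set $\mathcal K=-\mathcal K$ with non-empty interior, and $\|\cdot\|_{\mathcal K}$ is the norm with unit ball $\mathcal K$. A *parallelotope* is a set $H^{-1}\mathcal C_L$ with $H$ invertible. For a function $\theta$ analytic on the closed unit disc, $\|\theta\|_p$ is the $\ell_p$ norm of its Taylor coefficients.

### B. Problem Statement

Following [1], consider the plant
$$x[k+1]=Ax[k]+\sigma[k]Bu[k]+(1-\sigma[k])d[k]+w[k],\qquad y[k]=x[k]+v[k],$$
with $x\in\mathbb R^n$, $d\in\mathcal D$ and $(w,v)\in\mathcal Z:=\mathcal W\times\mathcal V$. The constraints are $x\in\mathcal X$ and $u\in\mathcal U$. The loop is closed ($\sigma=1$) when the state may have left the hands-off region $\mathcal S$, and is reopened ($\sigma=0$) once the state is well inside it.

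**Assumption II.1.** All these sets are polytopes with the origin in their interior. They satisfy $\mathcal V\subseteq\varepsilon_p\mathcal S$, $-\mathcal V\subseteq\varepsilon_m\mathcal S$ and
$$\mathcal S_c:=\mathrm{conv}(\mathcal S,\ A\mathcal S\oplus\mathcal W\oplus\mathcal D)\subseteq\mathcal X.$$
Here $\varepsilon_p,\varepsilon_m,\varepsilon_s\in(0,1)$ and $\varepsilon:=\varepsilon_s-\varepsilon_p-\varepsilon_m>0$.

We call such data a *design problem*. A *controller* is a linear time-invariant system $(A_K,B_K,C_K,D_K)$ from $y$ to $u$, of order $n_K\ge0$, whose state is reset to zero at each activation. The closed loop has order $N:=n+n_K$ and matrices
$$A_{CL}=\begin{bmatrix}A+BD_K&BC_K\\B_K&A_K\end{bmatrix},\quad B_{CL}=\begin{bmatrix}I&BD_K\\O&B_K\end{bmatrix},\quad C_{CL}=[D_K\ \ C_K],\quad D_{CL}=[O\ \ D_K].$$

For $\kappa\ge1$, a *$\kappa$-certificate* is a pair of bodies $\widetilde\Omega_I,\Omega_O\subset\mathbb R^N$ satisfying:

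- C1) $A_{CL}\widetilde\Omega_I\oplus B_{CL}\mathcal Z\subseteq\eta\,\widetilde\Omega_I$ for some $\eta\in(0,1)$;
- C2) $[I_n\ O]\,\widetilde\Omega_I\subseteq\kappa\varepsilon\mathcal S$;
- O1) $\mathcal S_c\times\{0\}\subseteq\Omega_O$;
- O2) $A_{CL}\Omega_O\oplus B_{CL}\mathcal Z\subseteq\Omega_O$;
- O3) $[I_n\ O]\,\Omega_O\subseteq\kappa\mathcal X$;
- O4) $C_{CL}\Omega_O\oplus D_{CL}\mathcal Z\subseteq\kappa\,\mathcal U$.

The certificate is *parallelotopic* if both bodies are parallelotopes. Condition C1) makes $A_{CL}$ a strict contraction in some norm, and hence a Schur matrix.

The synthesis procedure of [1] searches for a parallelotopic $1$-certificate. Our question is the following. *If some controller has a $1$-certificate, for which $\kappa$ must some controller have a parallelotopic $\kappa$-certificate?*

## III. Main Results

### A. Theoretical Aspects

We begin with a version of the familiar fact that lightly damped rotations need invariant polygons with many sides.

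**Proposition III.1.** For every $\bar n_K\in\mathbb N$ and $\kappa\ge1$, there is a design problem with $n=2$ in which a static controller has a $1$-certificate, but no controller of order at most $\bar n_K$ has a parallelotopic $\kappa$-certificate.

*Proof.* See the appendix. ∎

The order must therefore be allowed to grow. For a square matrix $J$, call
$$\left(\begin{bmatrix}A_K&O\\O&J\end{bmatrix},\ \begin{bmatrix}B_K\\O\end{bmatrix},\ [C_K\ \ O],\ D_K\right)$$
an *idle extension* of the controller. The new states remain zero during operation, and the transfer matrix is unchanged.

**Theorem III.1.** If a controller with closed-loop order $N$ has a $1$-certificate, then one of its idle extensions has a parallelotopic $384N^3$-certificate. If $\varrho$ is the spectral radius of the original $A_{CL}$, then C1) holds for this certificate with $\eta=1-(1-\varrho)/(30N)$, and at most $2N\big(23N^2/(1-\varrho)\big)^N$ idle states are used.

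*Proof.* See the appendix. ∎

The loss can be moved from the constraints to the hands-off region and the disturbances, so that the conditions of [1] hold without relaxation.

**Corollary III.1.** In the setting of Theorem III.1, let $\kappa=384N^3$. Scale $\mathcal S,\mathcal D$ by $\kappa^{-1}$ and $\mathcal W,\mathcal V$ by $\kappa^{-2}$. Then the same idle extension has a parallelotopic $1$-certificate for the scaled problem.

*Proof.* Assumption II.1 is preserved, and the new $\mathcal S_c$ lies in $\kappa^{-1}\mathcal S_c$. Scale the inner parallelotope by $\kappa^{-2}$ and the outer one by $\kappa^{-1}$. ∎

The next result shows that the loss cannot be removed, even by states that are not idle.

**Theorem III.2.** For every $n\ge1$, there is a design problem with a controllable single-input plant of order $n$ such that:

a) a static controller has a polytopic $1$-certificate and a parallelotopic $2n$-certificate;

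b) if any controller, of any order, has a parallelotopic $\kappa$-certificate, then $\kappa\ge n/100$.

*Proof.* See the appendix. ∎

**Remark III.1.** By [10], for every symmetric polytope $\mathcal K\subset\mathbb R^n$, some higher-dimensional parallelotope contains $\mathcal K\times\{0\}$ and projects into $\sqrt n\,\mathcal K$. The linear loss in b) is therefore caused by invariance. The plants used in Proposition III.1 and Theorem III.2 are stable and weakly actuated, so that feedback cannot move the dynamics responsible for the loss.

### B. Synthesis Procedure

We construct idle states for a linear map $F$ by finding $E,P,M$ with
$$PE=I,\qquad ME=EF,\qquad PM=FP.\tag{1}$$
These identities say that $M$ is similar to $\mathrm{diag}(F,J)$ for some $J$. The building block handles Euclidean contractions.

**Lemma III.1.** Let $F$ be a linear map of norm at most $\rho>0$ on a $d$-dimensional Euclidean space $(\mathcal Y,|\cdot|)$, and let $t\ge1$ be an integer. Then (1) has a solution with $E:\mathcal Y\to\mathbb R^L$, $L\le(t+2)^d$, such that
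$$\|E\xi\|_\infty\le|\xi|,\qquad|P\zeta|\le\sqrt d\,\|\zeta\|_\infty,\qquad\|M\|_\infty\le\rho(1+d/t).$$

*Proof.* See the appendix. ∎

Using this lemma once would charge the noise on the fast modes at the decay rate of the slowest mode, and the resulting bound would depend on the poles. We therefore use it once per time scale.

Let $F\in\mathbb R^{N\times N}$ be Schur, with spectral radius $\varrho$. Let $\mathcal K$ be a body and $\mathcal G\ni0$ a set such that
$$F\mathcal K\oplus\mathcal G\subseteq\mathcal K.\tag{2}$$
John's theorem [12, Lecture 3] provides finitely many vectors $f_l$ and weights $c_l>0$ such that, for all $\xi$,
$$|f_l^\top\xi|\le\|\xi\|_{\mathcal K},\qquad\sum_lc_l=N,\qquad\|\xi\|_{\mathcal K}^2\le\sum_lc_l(f_l^\top\xi)^2.\tag{3}$$
List the eigenvalues $\lambda_1,\dots,\lambda_N$ of $F$ with multiplicity, and put $a_i:=1-|\lambda_i|$. Let $\mathcal J$ be the set of integers $j\ge0$ for which some $a_i$ lies in $(2^{-j-1},2^{-j}]$. Define the Blaschke products
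$$\theta_j:=\prod_{a_i\le2^{-j}}b_{\lambda_i},\qquad b_\lambda(z):=\frac{|\lambda|}{\lambda}\,\frac{\lambda-z}{1-\bar\lambda z},\qquad b_0(z):=z.$$
Each $\theta_j$ has real coefficients.

**Algorithm 1** (construction of the idle states). Perform steps 1–4 for each $j\in\mathcal J$, and then steps 5 and 6.

1. Set $\chi_j:=\theta_{j+1}-\theta_j$ and $\psi_j:=2-\theta_j-\theta_{j+1}$.
2. Set $T_j:=\sum_{a_i>2^{-j-1}}1/a_i$, $\ \rho_j:=1-1/(4T_j)$ and $h_j:=48N^{3/2}\sqrt{T_j}$.
3. Let $\mathcal Y_j$ be the real spectral subspace of $F$ for the eigenvalues with $a_i>2^{-j-1}$. Give it the Euclidean norm
$$|\xi|_j^2:=\sum_{k\ge0}\rho_j^{-2k}\sum_lc_l(f_l^\top F^k\xi)^2.$$
4. Apply Lemma III.1 to $F|_{\mathcal Y_j}$, with $\rho=\rho_j$ and $t=\lceil20NT_j\rceil$, to obtain $E_j,P_j,M_j$.
5. Let $E$ be the block column of the maps $h_j^{-1}E_j\chi_j(F)$, let $P$ be the block row of the maps $h_j\psi_j(F)P_j$, and let $M:=\mathrm{diag}(M_j)\in\mathbb R^{L\times L}$.
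6. Choose a basis matrix $E_\circ$ of $\ker P$ and define $J$ by $ME_\circ=E_\circ J$. Return $J$ and $\Pi:=[E\ \ E_\circ]^{-1}\mathcal C_L$.

**Theorem III.3.** For Schur $F$ satisfying (2), Algorithm 1 is well defined, $L\le N\big(23N^2/(1-\varrho)\big)^N$, and:

a) $\mathcal K\times\{0\}\subseteq\Pi$;

b) $\mathrm{diag}(F,J)\,\Pi\oplus(\mathcal G\times\{0\})\subseteq\big(1-\frac{1-\varrho}{30N}\big)\Pi$;

c) $[I_N\ O]\,\Pi\subseteq384N^3\,\mathcal K$.

*Proof.* See the appendix. ∎

Three points deserve comment.

1. *Cost.* The idle states enlarge only the offline problem, since a minimal realization can be implemented. Our results concern the existence of certificates. They do not assert that the local iteration of [1] will find them.
2. *Sharpness.* The worst-case loss for given loops of order $N$ lies between $N/100$ and $384N^3$. We have not determined the exponent.
3. *Connections.* Lemma III.1 is a finite analogue of Gaussian second quantization [13]. Step 1 adapts the telescoping behind the Takenaka–Malmquist expansion. The plants of Theorem III.2 resemble the stiff examples known to make ellipsoidal peak bounds conservative (see [14]). The proof of that theorem adapts the martingale inequalities of Davis [15] and Lépingle [16], in the pathwise manner of [17].

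## IV. Numerical Example

Consider an undamped oscillator and a hexagon,
$$A=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad B=I_2,\qquad\mathcal H:=\{x:\ |x_1|,|x_2|,|x_2-x_1|\le1\},$$
which satisfy $A\mathcal H=\mathcal H$. Take $\mathcal S=\mathcal H$, $\mathcal X=2\mathcal H$, $\mathcal U=0.25\mathcal H$, $\mathcal D=0.49\mathcal H$ and $\mathcal W=\mathcal V=0.01\mathcal H$. Let $\varepsilon_p=\varepsilon_m=0.01$ and $\varepsilon_s=0.6$. Then $\mathcal S_c=1.5\mathcal H$.

No static controller has a parallelotopic $1$-certificate. Indeed, any two points of $\mathcal H$, and any two points of its polar, have a determinant of modulus at most $1$. A symmetric parallelogram inside $\mathcal X$ therefore has area at most $8$, whereas one containing $\mathcal S_c$ has area at least $9$.

Now take $D_K=-0.1A$ and append one idle state with $J=-0.9$. In the coordinates
$$\zeta=H\begin{bmatrix}x\\x_K\end{bmatrix},\qquad H=\begin{bmatrix}1&0&1\\0&1&-1\\-1&1&1\end{bmatrix},$$
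the loop becomes $\zeta^+=0.9(\zeta_2,\zeta_3,-\zeta_1)+g$, with $\|g\|_\infty\le0.011$. Moreover,
$$3x_1=2\zeta_1+\zeta_2-\zeta_3,\qquad3x_2=\zeta_1+2\zeta_2+\zeta_3,$$
so $\Pi=H^{-1}\mathcal C_3$ contains $\mathcal H\times\{0\}$ and projects into $\frac43\mathcal H$.

It follows that $\widetilde\Omega_I=0.3\Pi$ and $\Omega_O=1.5\Pi$ form a $1$-certificate, with $\eta=0.94$ and commands in $0.201\mathcal H$. One state that is identically zero has made the conditions of [1] feasible.

## V. Conclusions and Future Work

Parallelotopic certificates depend strongly on the controller's realization. Relative to arbitrary symmetric convex certificates, idle states reduce their worst-case loss to a polynomial in the original closed-loop order, and no increase in order makes it sublinear. Two questions remain: the exact exponent, and whether redesigning the controller gives an upper bound in terms of the plant's dimension alone.

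## Appendix

Both lower bounds use the following observation. Let $\Omega_O=H^{-1}\mathcal C_N$ satisfy O1)–O4), and put
$$P:=[I_n\ O]H^{-1},\qquad M:=HA_{CL}H^{-1},\qquad\Gamma:=C_{CL}H^{-1}.$$
Since $[I_n\ O]A_{CL}=A[I_n\ O]+BC_{CL}$ and $0\in\mathcal Z$, we have
$$PM=AP+B\Gamma,\qquad\|M\|_\infty\le1,\qquad\mathcal S\subseteq P\mathcal C_N\subseteq\kappa\mathcal X,\qquad\Gamma\mathcal C_N\subseteq\kappa\,\mathcal U.\tag{4}$$
In both constructions we take $\varepsilon_p=\varepsilon_m=1/8$ and $\varepsilon_s=1/2$, so that $\varepsilon=1/4$.

### Proof of Proposition III.1

Let $R$ be the rotation by one radian. For $r\in[1/4,1)$, take $A=rR$, $B=e_1$ and
$$\mathcal S=\mathcal C_2,\quad\mathcal X=4\mathcal C_2,\quad\mathcal U=[r-1,1-r],\quad\mathcal D=\mathcal W=\mathcal V=\delta\mathcal C_2.$$
Choose a symmetric polygon $\mathcal K$ between the discs of radii $\sqrt r$ and $1$. Then $A\mathcal K\subseteq\sqrt r\,\mathcal K$. For small $\delta=\delta(r)$, the pair $(\mathcal K/4,4\mathcal K)$ is a $1$-certificate for the zero controller.

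Suppose that, for every $r$, some controller of order at most $\bar n_K$ has a parallelotopic $\kappa$-certificate. By (4), along a sequence $r\to1$ the order is constant, $P$ and $M$ converge, and $\Gamma\to0$. In the limit $PM=RP$, so $R$ maps the polygon $P\mathcal C_N\supseteq\mathcal S$ into itself. The orbit of a point of maximal Euclidean norm then consists of infinitely many vertices, which is impossible. ∎

### Proof of Theorem III.1

Apply Theorem III.3 with $F=A_{CL}$ and $\mathcal G=B_{CL}\mathcal Z$, once to $\widetilde\Omega_I$ and once to $\Omega_O$. This gives $(J_I,\Pi_I)$ and $(J_O,\Pi_O)$.

Both sets must belong to the same realization. Take $J:=\mathrm{diag}(J_I,A_{CL},J_O)$, write the extended state as $(\xi,\xi_I,\xi',\xi_O)$, and define the parallelotopes
$$\widetilde\Omega_I':=\{(\xi,\xi_I)\in\Pi_I,\ (\xi',\xi_O)\in\Pi_O\},\qquad\Omega_O':=\{(\xi,\xi_O)\in\Pi_O,\ (\xi',\xi_I)\in\Pi_I\}.$$
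Each displayed pair evolves as in Theorem III.3 b), with zero noise when it contains $\xi'$. This proves C1), with the stated $\eta$, and O2). Point a) gives O1).

Point c) gives C2) and O3) with $\kappa=384N^3$. It also gives O4), because $\mathcal Z\subseteq\kappa\mathcal Z$ implies
$$\kappa C_{CL}\Omega_O\oplus D_{CL}\mathcal Z\subseteq\kappa(C_{CL}\Omega_O\oplus D_{CL}\mathcal Z)\subseteq\kappa\,\mathcal U.$$
The extended loop has order $\dim\Pi_I+\dim\Pi_O$, which bounds the number of idle states. ∎

### Proof of Theorem III.2

*The plant.* For an integer $\tau\ge2$ and a scalar $\bar u>0$, both fixed below, take
$$A=\mathrm{diag}(\lambda_i),\qquad\lambda_i=\exp\big(-\tau^{2(i-n)-1}\big),\qquad B=1_n,\qquad\mathcal U=[-\bar u,\bar u].$$
Since $1>\lambda_1>\dots>\lambda_n>0$, the plant is controllable. Let $Q_j$ keep the first $j$ coordinates and set the others to zero. With $k_j:=\tau^{2(n-j)}$, we have $A^{k_j}\to Q_j$ as $\tau\to\infty$. Define
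$$\mathcal S:=\Big\{x:\ |x_n|+\sum_{i<n}|x_i-x_{i+1}|\le1\Big\}=\mathrm{conv}\{\pm Q_j1_n:\ 1\le j\le n\},$$
together with $\mathcal X=2\mathcal S$, $\mathcal D=\mathcal S/2$ and $\mathcal W=\mathcal V=\frac{1-\lambda_1}{16n}\mathcal S$.

Checking vertices gives $A\mathcal S\subseteq\lambda_1\mathcal S$. Also $A\mathcal C_n\subseteq\lambda_1\mathcal C_n$ and $\mathcal S\subseteq\mathcal C_n\subseteq2n\mathcal S$. Hence Assumption II.1 holds, and the zero controller has the $1$-certificate $(\mathcal S/4,2\mathcal S)$ and the $2n$-certificate $(\mathcal C_n/(8n),2\mathcal C_n)$. This proves a).

*A pointwise inequality.* Put $x_0:=0$, $\Delta_i:=x_i-x_{i-1}$ and $p_j:=x_1+\dots+x_j$. Define the seminorms
$$r_j:=\|(\Delta_1,\dots,\Delta_j)\|,\qquad q_j:=\|(p_j,x_j,r_j)\|,\qquad\varphi_j:=\big\|\big(p_j-\tfrac14x_{j+1},\ x_j-\tfrac12x_{j+1},\ r_j\big)\big\|,$$
so that $q_0=r_0=0$ and $\varphi_j\circ Q_j=q_j$. We claim that, for $0\le j<n$,
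$$q_{j+1}-q_j+4(\varphi_j-q_j)\le17(r_{j+1}-r_j).\tag{5}$$

Write $\Delta=\Delta_{j+1}$, and note that $\Delta^2=(r_{j+1}-r_j)(r_{j+1}+r_j)$. If $q_j=\Delta=0$, both sides of (5) vanish.

Suppose that $q_j>0$ and $|\Delta|\le q_j$. Expanding the squares gives
$$q_{j+1}^2-q_j^2+4(\varphi_j^2-q_j^2)=3\Delta^2-3x_j^2+\tfrac54x_{j+1}^2\le6\Delta^2,$$
where we used $x_{j+1}^2\le2\Delta^2+2x_j^2$. Since $s-q_j\le(s^2-q_j^2)/(2q_j)$ for every real $s$, the left side of (5) is at most $3\Delta^2/q_j$. The claim follows from $r_{j+1}+r_j\le(1+\sqrt2)q_j$.

Suppose instead that $|\Delta|>q_j$. Then $|x_{j+1}|\le2|\Delta|$, and the triangle inequality gives
$$q_{j+1}-q_j\le\sqrt6\,|\Delta|,\qquad4(\varphi_j-q_j)\le2\sqrt5\,|\Delta|.$$
The left side of (5) is thus at most $7|\Delta|$. Since $|\Delta|\le(1+\sqrt2)(r_{j+1}-r_j)$ in this case, (5) is proved.

*Summing over generators.* Let a controller have a parallelotopic $\kappa$-certificate, and take $P,M,\Gamma$ from (4). For a seminorm $\varphi$, put $\langle\varphi\rangle:=\sum_l\varphi(Pe_l)$. For a linear functional $f$, the number $\langle|f|\rangle$ is the maximum of $f$ on $P\mathcal C_N$. Since $1_n\in\mathcal S$,
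$$\langle q_n\rangle\ge\langle|p_n|\rangle\ge n.\tag{6}$$
On $\mathcal S$ we have $\sum_i|\Delta_i|\le2$, so $\langle|\sum_i\pm\Delta_i|\rangle\le4\kappa$ for every choice of signs. By Khintchine's inequality [18], $r_n$ is at most $\sqrt2$ times the average of $|\sum_i\pm\Delta_i|$ over all signs. Therefore
$$\langle r_n\rangle\le4\sqrt2\,\kappa.\tag{7}$$

Iterating the identity in (4) gives, for $k=k_j$,
$$Q_jP=PM^k-\sum_{t=0}^{k-1}A^{k-1-t}B\Gamma M^t+(Q_j-A^k)P.$$
Apply $\varphi_j$ to each column and sum. The absolute row sums of $M^k$ are at most $1$, so $\sum_l\varphi_j(PM^ke_l)\le\langle\varphi_j\rangle$. For the other terms, we use
$$\varphi_j\le3n\|\cdot\|_\infty,\qquad\|A^tB\|_\infty\le1,\qquad\sum_l|\Gamma M^te_l|\le\kappa\bar u,\qquad\sum_l\|Pe_l\|_\infty\le2n\kappa.$$
This yields
$$\langle q_j\rangle-\langle\varphi_j\rangle\le3n\kappa\big(k_j\bar u+2n\|A^{k_j}-Q_j\|_\infty\big).$$
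Choose $\tau$ large and then $\bar u$ small, so that the right side is at most $\kappa/(4n)$ for all $j<n$. This choice depends only on $n$, and not on $\kappa$ or the controller.

Finally, sum (5) over $j$ and over the columns of $P$. By (6) and (7),
$$n\le\langle q_n\rangle\le17\langle r_n\rangle+4\sum_{j<n}\big(\langle q_j\rangle-\langle\varphi_j\rangle\big)\le(68\sqrt2+1)\kappa<100\kappa.\qquad∎$$

### Proof of Lemma III.1

Identify $\mathcal Y$ with $\mathbb R^d$. The singular values of $F/\rho$ form a point of $\mathcal C_d$, which is a convex combination of sign vectors. Hence $F=\rho\sum_i\pi_iR_i$, with orthogonal $R_i$ and convex weights $\pi_i$.

Let $\mu$ be the uniform probability measure on the unit sphere. Put $K(\omega,\omega'):=c(1+\omega^\top\omega')^t\ge0$, where $c$ is a normalizing constant. For unit $\omega$,
$$\int K(\omega,\omega')\,d\mu(\omega')=1,\qquad\int K(\omega,\omega')\,\omega'\,d\mu(\omega')=\beta\omega,\qquad\beta:=\frac t{t+d-1}.\tag{8}$$
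The second integral is parallel to $\omega$ by symmetry. For $d\ge2$, the value of $\beta$ follows because $(1+\omega^\top\omega')/2$ has the law $\mathrm{Beta}\big(t+\frac{d-1}2,\frac{d-1}2\big)$ under $K\,d\mu$. For $d=1$ it is immediate.

By Tchakaloff's theorem [19], there are $L\le\binom{d+t+1}{d}\le(t+2)^d$ unit vectors $\omega_a$ and positive weights $\mu_a$ that integrate all polynomials of degree at most $t+1$ exactly. Define
$$(E\xi)_a:=\omega_a^\top\xi,\qquad Pe_a:=d\,\mu_a\omega_a,\qquad M_{ab}:=\frac\rho\beta\sum_i\pi_iK(R_i^\top\omega_a,\omega_b)\,\mu_b.$$
Since $\sum_a\mu_a\omega_a\omega_a^\top=I/d$, we have $PE=I$. By (8), $ME=EF$, and the non-negative matrix $M$ has row sums $\rho/\beta\le\rho(1+d/t)$. The symmetry $K(R_i^\top\omega_a,\omega_b)=K(R_i\omega_b,\omega_a)$ and (8) give
$$PMe_b=d\,\mu_b\,\rho\sum_i\pi_iR_i\omega_b=FPe_b.$$
The bound on $E$ is clear. For a unit vector $f$ and $\zeta\in\mathcal C_L$, Cauchy–Schwarz gives $f^\top P\zeta\le d\sum_a\mu_a|f^\top\omega_a|\le\sqrt d$. ∎

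### Proof of Theorem III.3

*The partition of the identity.* We have $\psi_j\chi_j=(1-\theta_j)^2-(1-\theta_{j+1})^2$, and $\chi_j=0$ for $j\notin\mathcal J$. Also $\theta_j=1$ for large $j$, while $\theta_0(F)=O$ by the Cayley–Hamilton theorem. Hence
$$\sum_{j\in\mathcal J}\psi_j(F)\chi_j(F)=I.\tag{9}$$
Both $\theta_j(F)$ and $\theta_{j+1}(F)$ vanish on the spectral complement of $\mathcal Y_j$, so $\chi_j(F)$ maps into $\mathcal Y_j$.

Put $s_j:=\sum_{a_i\le2^{-j}}a_i$. Since $\|\theta_j\|_2=1$ and $\theta_j(0)=\prod_{a_i\le2^{-j}}(1-a_i)\ge1-s_j$, we have $\|1-\theta_j\|_2^2\le2s_j$.

By [20], the impulse response of a stable scalar system of order $d$ has $\ell_1$ norm at most $2d+1$ times the system's $H_\infty$ norm. Thus $\|\theta_j\|_1\le2N+1$, and
$$\|\psi_j\|_2\le\sqrt{8s_j},\qquad\|\chi_j\|_2\le\sqrt{8s_j},\qquad\|\chi_j\|_1\le6N.\tag{10}$$

We have $s_j\le N2^{-j}$ and $1\le T_j\le N2^{j+1}$. Summing a geometric series for each eigenvalue gives $\sum_j2^js_j\le2N$ and $\sum_j2^{-j}T_j\le4N$. With Cauchy–Schwarz, these facts yield
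$$s_jT_j\le2N^2,\qquad\sum_{j\in\mathcal J}\sqrt{s_jT_j}\le\sqrt8\,N.\tag{11}$$

*Decay on $\mathcal Y_j$.* Let $\gamma_k=f^\top F^k\xi$, with $\xi\in\mathcal Y_j$ and $f$ arbitrary. We claim that
$$\sum_k\rho_j^{-2k}\gamma_k^2\le4\sum_k\gamma_k^2\le48T_j\sup_k\gamma_k^2.\tag{12}$$

Let $b:=\theta_0/\theta_{j+1}$, the Blaschke product of the eigenvalues of $F|_{\mathcal Y_j}$. Each of these satisfies $\rho_j-|\lambda_i|\ge\frac34a_i$. On the circle $|z|=1/\rho_j$ we therefore have
$$|b_{\lambda_i}(z)|\le\frac{1-\rho_j|\lambda_i|}{\rho_j-|\lambda_i|}=1+\frac{(1-\rho_j)(1+|\lambda_i|)}{\rho_j-|\lambda_i|}\le1+\frac2{3T_ja_i},$$
and so $|b(z)|\le e^{2/3}<2$.

The series $\hat\gamma(z)=\sum_k\gamma_kz^k$ converges on that circle. It equals a polynomial of degree less than $\dim\mathcal Y_j$ divided by $\det(I-zF|_{\mathcal Y_j})$, which is also the denominator of $b$. Thus $\hat\gamma/b$ is analytic on $|z|\ge1$ and vanishes at infinity. Its mean square on $|z|=1/\rho_j$ is consequently at most its mean square on $|z|=1$, where $|b|=1$. Parseval's identity now gives the first inequality in (12).

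For $k_0=\lceil5T_j\rceil\le6T_j$, that inequality implies
$$\sum_{k\ge k_0}\gamma_k^2\le4\rho_j^{2k_0}\sum_k\gamma_k^2\le4e^{-5/2}\sum_k\gamma_k^2\le\tfrac12\sum_k\gamma_k^2.$$
Hence $\sum_k\gamma_k^2\le2k_0\sup_k\gamma_k^2$, which proves the second inequality.

*The algorithm is well defined.* By (3) and (12), $|\cdot|_j$ is a finite Euclidean norm, and its definition gives $|F\xi|_j\le\rho_j|\xi|_j$. Lemma III.1 applies and yields
$$\|M_j\|_\infty\le1-\frac1{4T_j}+\frac1{20T_j}=1-\frac1{5T_j}.\tag{13}$$
Since $\chi_j(F)$ and $\psi_j(F)$ commute with $F$, the lemma and (9) show that $E,P,M$ satisfy (1). Hence $\mathbb R^L$ is the direct sum of the $M$-invariant subspaces $\mathrm{im}\,E$ and $\ker P$. The matrix $H:=[E\ \ E_\circ]$ is therefore invertible, with
$$H\,\mathrm{diag}(F,J)=MH,\qquad PH=[I_N\ \ O].\tag{14}$$
The bound on $L$ follows from $|\mathcal J|\le N$ and $T_j\le N/(1-\varrho)$.

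*Point a).* Let $\xi\in\mathcal K$. By (2), $|f_l^\top F^k\xi|\le1$ for all $k$, so (10) gives $|f_l^\top F^k\chi_j(F)\xi|\le6N$. By (3) and (12),
$$|\chi_j(F)\xi|_j^2\le N\cdot48T_j\cdot36N^2\le h_j^2.$$
Thus $\|E\xi\|_\infty\le1$, which means $(\xi,0)\in\Pi$.

*Point b).* Let $g\in\mathcal G$. By (2) and the symmetry of $\mathcal K$, every sum $\sum_{k=0}^{k_1}\pm F^kg$ lies in $\mathcal K$. Hence $\sum_k|f_l^\top F^kg|\le1$.

By Young's convolution inequality and (10), the sequence $(f_l^\top F^k\chi_j(F)g)_k$ has $\ell_2$ norm at most $\sqrt{8s_j}$. Then (3), (12) and (11) give
$$|\chi_j(F)g|_j^2\le32Ns_j\le\frac{64N^3}{T_j}=\Big(\frac{h_j}{6T_j}\Big)^2.$$
By (13), for $\zeta\in\mathcal C_L$ the $j$th block of $M\zeta+Eg$ has maximum norm at most
$$1-\frac1{5T_j}+\frac1{6T_j}=1-\frac1{30T_j}\le1-\frac{1-\varrho}{30N}.$$
Together with (14), this proves b).

*Point c).* For $\xi\in\mathcal Y_j$, expand $\psi_j(F)$ in its Taylor series. Cauchy–Schwarz, (3) and (10) give
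$$\|\psi_j(F)\xi\|_{\mathcal K}\le\|\psi_j\|_2\Big(\sum_k\|F^k\xi\|_{\mathcal K}^2\Big)^{1/2}\le\sqrt{8s_j}\,|\xi|_j.$$
For $\zeta\in\mathcal C_L$, Lemma III.1 and (11) then yield
$$\|P\zeta\|_{\mathcal K}\le\sum_{j\in\mathcal J}h_j\sqrt{8s_j}\,\sqrt N=48\sqrt8\,N^2\sum_{j\in\mathcal J}\sqrt{s_jT_j}\le384N^3.$$
By (14), $[I_N\ O]\,\Pi=P\mathcal C_L$, which proves c). ∎
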